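# The Restricted Isometry Threshold of Pruned Block Multipath Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block multipath matching pursuit (BMMP) with $L$ branches reconstructs block $K$-sparse signals when $\delta_{K+L}<\sqrt{L/(K+L)}$, but it may store up to $L^K$ candidates. The usual remedy is to keep only the $B$ candidates of smallest residual in each iteration. We determine the worst-case restricted isometry threshold of this pruned algorithm, up to a factor depending only on $L$. For every block size, $L\ge2$, $K\ge5L+20$ and $B\le2^{K/10}$, it has order
$$1\big/\min\{K,\max\{\sqrt K,\,B^{1/(L-1)}\}\}.$$
In this range, enlarging the list therefore lowers the threshold from order $1/\sqrt K$, the level of single-path pursuit, to order $1/K$. For fixed $L$ and $B=o(K^{(L-1)/2})$, the threshold is asymptotic to $1/\sqrt K$. The counterexamples are explicit and have orthonormal blocks. The matching guarantee also covers sufficiently small bounded noise.

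**Keywords.** Block multipath matching pursuit, Beam search, Compressed sensing, Restricted isometry property, Counterexample

## 1. Introduction

Block compressed sensing seeks a signal $\mathbf x$ with at most $K$ nonzero blocks from the measurements
$$\mathbf y=\Phi\mathbf x+\mathbf e. \tag{1}$$
Block orthogonal matching pursuit (BOMP) selects one block per iteration. Without noise it succeeds when the block restricted isometry constant (RIC) satisfies $\delta_{K+1}<1/\sqrt{K+1}$, and this is sharp [1]. Multipath matching pursuit (MMP) [2] extends each candidate support in $L$ ways. Its sharp condition is
$$\delta_{K+L}<\sqrt{L/(K+L)} \tag{2}$$
[3]. Zhou and Zhang [4] introduced the block version, BMMP, and extended the guarantee (2) to it.

These multipath guarantees assume that every candidate is stored. Implementations commonly keep only the $B$ best candidates at each level, a beam search that goes back to Cotter and Rao [5]. Karahanoglu and Erdogan [6] pointed out that the analysis of MMP ignores this pruning, and the guarantee they offer needs additional assumptions on it. Beam search is also known to be non-monotone in its width on general search problems [7]. We know of no earlier result that determines the RIC needed by pruned MMP, even for blocks of size one.

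In this paper we ask how far the storage of BMMP can be reduced by this rule while keeping its guarantee. For fixed $L\ge2$ and large $K$, the threshold for noiseless reconstruction is as follows.

| List size | Threshold for $\delta_{K+L}$ |
|---|---|
| $B=o(K^{(L-1)/2})$ | $(1+o(1))/\sqrt K$ |
| $K^{(L-1)/2}\le B\le K^{L-1}$ | $\Theta_L(B^{-1/(L-1)})$ |
| $K^{L-1}\le B\le2^{K/10}$ | $\Theta(1/K)$ |
| no pruning [3, 4] | $\sqrt{L/(K+L)}$ |

Thus (2) requires an exponentially long list. Moreover, a list of polynomial length can be worse than a single path by a factor of order $\sqrt K$. A longer list lets a wrong candidate survive long enough to overtake the correct ones, and its descendants then fill the list.

Section 2 fixes notation and Section 3 defines the algorithm. Section 4 proves the guarantee, the counterexamples and the resulting threshold. Section 5 evaluates two cases, and Section 6 concludes.

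## 2. Notation

The matrix $\Phi$ has $D\ge K+L$ blocks $\Phi[i]$ of $d$ columns each. We write $\Phi[S]$ and $\mathbf x[S]$ for restrictions to a set $S$ of blocks, $\Phi'$ for the transpose, and $\|\cdot\|$ for the Euclidean or spectral norm. The block RIC is $\delta_k=\max_{|S|\le k}\|\Phi'[S]\Phi[S]-\mathbf I\|$.

Let $T$ be the block support of $\mathbf x$. A set is *correct* if it is contained in $T$, and *wrong* otherwise. Let $\mathbf P^\perp[S]$ project onto the orthogonal complement of the range of $\Phi[S]$, and put
$$\mathbf r_S=\mathbf P^\perp[S]\mathbf y,\qquad f(S)=\|\mathbf r_S\|^2,\qquad c_i(S)=\|\Phi'[i]\mathbf r_S\|,\qquad g(S)=\max_i c_i(S).$$
We call $c_i(S)$ the *score* of $i$ at $S$. It vanishes for $i\in S$. Throughout, $L\ge2$, $B\ge1$ and $\sigma=\lceil\log_2B\rceil$.

## 3. The pruned algorithm

**Algorithm 1 (BMMP with list size $B$).** Start with $\mathcal S^0=\{\emptyset\}$. For $k=1,\dots,K$:

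1. For each $S\in\mathcal S^{k-1}$, form the *children* $S\cup\{i\}$, where $i$ runs over the $L$ indices outside $S$ with the largest scores at $S$. Let $\mathcal C^k$ be the family of these *candidates*, with duplicates merged.
2. *Retain* in $\mathcal S^k$ the $\min\{B,|\mathcal C^k|\}$ candidates with the smallest $f$.

Output the least-squares estimate on a minimizer of $f$ in $\mathcal S^K$.

Ties may be broken arbitrarily. For $B\ge L^K$ this is the algorithm of [4]. We repeatedly use the following property.

**(R)** If $X,Y\in\mathcal C^k$, $f(X)<f(Y)$ and $Y$ is retained, then $X$ is retained.

Define the threshold $\delta^*=\delta^*(K,L,B,d)$ as the supremum of all $\delta$ with the following property. For every $\Phi$ with $\delta_{K+L}\le\delta$, Algorithm 1 reconstructs every block $K$-sparse $\mathbf x$ from $\Phi\mathbf x$, however ties are broken.

## 4. Reconstruction condition of pruned BMMP

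### 4.1. Lemmas

The first two lemmas are standard; see [1] for Lemma 1(a).

**Lemma 1.** *Let $\eta<1$ and $S\subset S'$.*

*(a) If $H\cap J=\emptyset$, $\delta_{|H\cup J|}\le\eta$ and $\Psi=\mathbf P^\perp[H]\Phi[J]$, then $\|\Psi'\Psi-\mathbf I\|\le\eta$.*

*(b) If $\delta_{|S'|}\le\eta$, then*
$$(1-\eta)\big(f(S)-f(S')\big)\le\sum_{i\in S'\setminus S}c_i(S)^2\le(1+\eta)\big(f(S)-f(S')\big).$$

*(c) If $\delta_{|S'|+1}\le\eta$ and $i\notin S'$, then*
$$|c_i(S')-c_i(S)|\le\frac{\eta}{1-\eta}\sqrt{|S'\setminus S|}\;g(S).$$

*Proof.* The matrix $\Psi'\Psi$ is a Schur complement of the Gram matrix of $\Phi[H\cup J]$. Its inverse is a principal submatrix of the inverse Gram matrix, which gives (a).

Now let $\Psi=\mathbf P^\perp[S]\Phi[S'\setminus S]$ and $\mathbf z=(\Psi'\Psi)^{-1}\Psi'\mathbf r_S$. Then $\mathbf r_S-\mathbf r_{S'}=\Psi\mathbf z$ and $f(S)-f(S')=\|\Psi\mathbf z\|^2$, which gives (b). For (c), part (a) gives $\|\Phi'[i]\Psi\|\le\eta$ and $\|\mathbf z\|\le\sqrt{|S'\setminus S|}\,g(S)/(1-\eta)$. □

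**Lemma 2.** $\delta_{2K}\le4\delta_{K+1}$.

*Proof.* Split at most $2K$ indices into four groups of size at most $\lceil K/2\rceil$. Any two groups together have at most $K+1$ indices. So each of the $4\times4$ corresponding submatrices of $\Phi'\Phi-\mathbf I$ has norm at most $\delta_{K+1}$. □

We also need to know that a greedy path captures almost as much energy as any set of the same size. The approximate submodularity bounds of [8, 9] give ratios that tend to $1-1/e$ as the RIC tends to zero. We need a ratio that tends to $1$ at a linear rate.

**Lemma 3.** *Let $\mathbf y$ be arbitrary, $H\cap J=\emptyset$, and $\delta_{|H\cup J|}\le\eta$ with $0<\eta\le1/10$. Let $H=V_0\subset V_1\subset\dots\subset V_n$, $n\ge1$, where $V_{s+1}$ adds to $V_s$ a new index of $J$ whose score at $V_s$ is maximal in $J$. Then every $O\subset J$ with $|O|\le n$ satisfies*
$$\sum_{i\in O}c_i(H)^2\le(1+10\eta)\big(f(H)-f(V_n)\big).$$

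*Proof.* Replace $\Phi$ by $\Psi=\mathbf P^\perp[H]\Phi[J]$ and $\mathbf y$ by $\mathbf r_H$. This preserves the residuals and scores in question. We may thus assume that $H=\emptyset$, that $J$ is the whole index set, and that $\Psi'\Psi=\mathbf I+\mathbf E$ with $\|\mathbf E\|\le\eta$.

Put $F(S)=f(\emptyset)-f(S)$ and $\tau=\min_{s<n}g(V_s)$. Let $V=V_q$ be the first set attaining this minimum. Write $\mathbf y-\mathbf r_V=\Psi\mathbf z$ with $\mathbf z$ supported on $V$, so that $\|\mathbf z\|^2\le F(V)/(1-\eta)$. We first show that
$$\sum_{i\in V}\big(\tau^2-\|\mathbf z[i]\|^2\big)_+\le4.3\,\eta F(V). \tag{3}$$

This is trivial for $\tau=0$. Otherwise put $\tau_j^2=(1+\eta)^j\tau^2$, and let $U_j$ be the first of $V_0,\dots,V_q$ at which $g\le\tau_j$. Then $V=U_0\supset U_1\supset\cdots$, and $U_j=\emptyset$ for large $j$. For $j\ge1$ let
$$I_j=U_{j-1}\setminus U_j,\qquad F_j=F(U_{j-1})-F(U_j),\qquad \alpha_i=c_i(U_j)\le\tau_j\quad(i\in I_j).$$
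Each index of $I_j$ had score greater than $\tau_{j-1}$ when it was selected. Lemma 1(b), applied to single steps, gives $|I_j|\tau_j^2\le(1+\eta)^2F_j$. Applied to $U_j\subset U_{j-1}$, it gives $\sum_{i\in I_j}\alpha_i^2\ge(1-\eta)F_j$. Hence
$$\sum_{i\in I_j}(\tau_j^2-\alpha_i^2)\le(3\eta+\eta^2)F_j. \tag{4}$$

Write $\mathbf r_{U_j}-\mathbf r_{U_{j-1}}=\Psi\mathbf z_j$ with $\mathbf z_j$ supported on $U_{j-1}$. Then $\mathbf z=\sum_j\mathbf z_j$ and $\|\mathbf z_j\|^2\le F_j/(1-\eta)$. For $i\in I_j$ we have $\Psi'[i]\mathbf r_V=0$, and $\mathbf z_l[i]=0$ for $l>j$. Therefore
$$\Psi'[i]\mathbf r_{U_j}=\mathbf z[i]+\sum_{l\le j}(\mathbf E\mathbf z_l)[i].$$
Let $\beta_i$ be the norm of the last sum. By the Cauchy–Schwarz inequality,
$$\sum_j\sum_{i\in I_j}\frac{\beta_i^2}{j}\le\sum_l\|\mathbf E\mathbf z_l\|^2\le\frac{\eta^2}{1-\eta}F(V). \tag{5}$$

With $\lambda=(1+\eta)^j-1\ge j\eta$, we have $\alpha_i^2\le(1+\lambda)\|\mathbf z[i]\|^2+(1+1/\lambda)\beta_i^2$. Dividing by $1+\lambda$ yields
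$$\tau^2-\|\mathbf z[i]\|^2\le\frac{\tau_j^2-\alpha_i^2}{1+\lambda}+\frac{\beta_i^2}{\lambda}\le(\tau_j^2-\alpha_i^2)+\frac{\beta_i^2}{j\eta}.$$
The right side is nonnegative. Summing and using (4) and (5) proves (3), since $3+\eta+1/(1-\eta)\le4.3$.

Now put $\mathbf w=\mathbf z+\Psi'\mathbf r_V$, so that $\Psi'\mathbf y=\mathbf w+\mathbf E\mathbf z$. On $V$ we have $\mathbf w=\mathbf z$, and outside $V$ every block of $\mathbf w$ has norm at most $\tau$. Also $|O\setminus V|\le|V\setminus O|+n-q$, and Lemma 1(b) gives $(n-q)\tau^2\le(1+\eta)(F(V_n)-F(V))$. By (3),
$$\|\mathbf w[O]\|^2\le\|\mathbf z\|^2+\sum_{i\in V\setminus O}\big(\tau^2-\|\mathbf z[i]\|^2\big)+(n-q)\tau^2\le(1+6\eta)F(V_n).$$
Finally, $\|\mathbf E\mathbf z\|\le1.1\eta\sqrt{F(V_n)}$. Thus $\|\Psi'[O]\mathbf y\|^2\le(1+4.1\eta)^2F(V_n)\le(1+10\eta)F(V_n)$. □

### 4.2. A sufficient condition

**Theorem 1.** *In the model (1), let $1\le|T|\le K$ and $\delta_{K+1}\le\delta$ with $\delta>0$. Put $\nu=\sqrt{1+\delta}\,\|\mathbf e\|/\min_{i\in T}\|\mathbf x[i]\|$. Suppose that*
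$$\sqrt K\delta+\nu\le\omega(1-\delta-\nu) \tag{6}$$
*for some $\omega\in(0,1)$, and put $\theta=1-\omega^2$. Let $m\ge L$ be an integer with $\binom m{L-1}\ge B$. Suppose that*
$$\text{(i)}\ \ \delta\le\frac{\theta}{200K}\qquad\text{or}\qquad\text{(ii)}\ \ \delta\le\frac{\theta^2}{2400Lm}.$$
*Then for each $k\le|T|$, every minimizer of $f$ in $\mathcal S^k$ is correct. In particular, Algorithm 1 identifies $T$ if $|T|=K$. If $\mathbf e=0$, it outputs $\mathbf x$.*

*Proof.* Put $\eta=4\delta$. By Lemma 2, $\delta_{2K}\le\eta\le1/50$. At every set $S$, fix a ranking of the indices outside $S$ by decreasing score. If the algorithm expands $S$, choose the ranking so that it begins with the $L$ indices used.

*Step 1: a margin at correct sets.* Let $S\subsetneq T$ and $R=T\setminus S$. We have $\mathbf r_S=\mathbf P^\perp[S](\Phi[R]\mathbf x[R]+\mathbf e)$ and $\|\mathbf x[R]\|\ge\sqrt{|R|}\min_{i\in T}\|\mathbf x[i]\|$. So Lemma 1(a) gives
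$$\max_{i\in R}c_i(S)\ge\frac{(1-\delta-\nu)\|\mathbf x[R]\|}{\sqrt{|R|}},\qquad c_j(S)\le\frac{(\sqrt K\delta+\nu)\|\mathbf x[R]\|}{\sqrt{|R|}}\quad(j\notin T).$$
By (6),
$$g(S)>0,\qquad c_j(S)^2\le(1-\theta)g(S)^2\quad(j\notin T). \tag{7}$$

*Step 2: comparison with a greedy path.* Let $W_k\in\mathcal S^k$ be wrong, with $k\le|T|$. Choose a chain $W_0\subset\dots\subset W_k$ of retained sets, each a child of the previous one. Let $W_{k_0}$ be its last correct member.

Define $V_{k_0}=W_{k_0}$ and $V_{s+1}=V_s\cup\{v_{s+1}\}$ for $k_0\le s<k$, where $v_{s+1}$ is ranked first at $V_s$. These sets are correct by (7). Put $g_s=g(V_s)$. Lemma 1(c) and (6) give
$$g_s\le2g_h\qquad(k_0\le h\le s<k). \tag{8}$$
We will prove that
$$f(V_l)<f(W_l)\qquad(k_0<l\le k). \tag{9}$$
By (R) and induction, $V_k$ is then retained, so $W_k$ is not a minimizer.

Fix $l\in(k_0,k]$. Let $h=h(l)\in[k_0,l)$ be the first index with $v_{h+1}\notin W_l$. It exists because $V_l\ne W_l$, and we have $V_h\subset W_l$. Form $O$ from $W_l\setminus V_h$ by replacing one index outside $T$ with $v_{h+1}$. By (7), this raises the sum of squared scores at $V_h$ by at least $\theta g_h^2$.

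Put $\Delta=f(V_h)-f(V_l)$. Apply Lemma 3 with $H=V_h$ and $J=O\cup(V_l\setminus V_h)$. Together with Lemma 1(b), it gives
$$(1-\eta)\big(f(V_h)-f(W_l)\big)\le(1+10\eta)\Delta-\theta g_h^2.$$
Since $\Delta\le\sum_{s=h}^{l-1}g_s^2/(1-\eta)$, we obtain
$$f(W_l)-f(V_l)\ge\theta g_h^2-12\eta\sum_{s=h}^{l-1}g_s^2. \tag{10}$$
Under (i), (8) bounds the subtracted term by $192K\delta g_h^2<\theta g_h^2$, and (9) follows.

*Step 3: decay before the first flat level.* Assume (ii), and put $\varepsilon=\theta/(20L)\le1/40$. Then $\eta\le\theta\varepsilon/(30m)$. By Lemma 1(c),
$$|c_i(V_s)-c_i(V_p)|\le\varepsilon g_p/100\qquad(k_0\le p\le s\le p+m,\ s<k,\ i\notin V_s). \tag{11}$$
Call an index *high* at $V_p$ if its score there is at least $(1-\varepsilon)g_p$. Call the level $p$ *flat* if there are at least $m$ high indices.

Suppose that $p$ is not flat and $p+m<k$. Then some $v_{s+1}$ with $p\le s<p+m$ is not high at $V_p$. For $i\notin V_{p+m}$, three applications of (11) give
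$$c_i(V_{p+m})\le c_i(V_s)+0.02\varepsilon g_p\le c_{v_{s+1}}(V_s)+0.02\varepsilon g_p\le(1-0.97\varepsilon)g_p.$$
Hence $g_{p+m}\le(1-0.97\varepsilon)g_p$.

From now on, let $p$ be the first flat level in $[k_0,k)$, or $p=k$ if there is none. Let $k_0<l\le\min\{k,p+m\}$. The first $m$ terms of the sum in (10) are bounded by (11). For every later term, the level $s-m$ is not flat. Therefore
$$\sum_{s=h}^{l-1}g_s^2\le\frac{m(1+\varepsilon/100)^2}{1-(1-0.97\varepsilon)^2}\,g_h^2\le\frac m\varepsilon\,g_h^2,$$
and (10) becomes
$$f(W_l)-f(V_l)\ge\tfrac12\theta g_{h(l)}^2. \tag{12}$$
This proves (9) if $k\le p+m$. It remains to rule out $k>p+m$.

*Step 4: a flat level would overfill the list.* Suppose $k>p+m$. Then $p$ is flat, and $V_p$ is retained by (12) and (R). Put $t=m-L+1$.

For $1\le r\le t$ and $h=h(p+r)$, we have $g_h\ge g_p/2$. If $h\le p$, this is (8). If $h>p$, some index that is high at $V_p$ lies outside $V_h$, and (11) applies. So (12) gives
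$$f(W_{p+r})\ge f(V_{p+r})+\theta g_p^2/8\qquad(1\le r\le t). \tag{13}$$

Consider the following paths from $X_0=V_p$. At the current set, look at the first-ranked index that has not been banned. Either *take* it, adding it to the set, or *ban* it permanently. Allow at most $L-1$ bans, and stop at the $t$-th take.

There are $\binom{t+L-1}{L-1}=\binom m{L-1}\ge B$ decision sequences. They end in distinct sets, since at the first disagreement one sequence takes an index that the other bans. Each index taken is among the first $L$ in the current ranking.

Fix such a path $X_0\subset\dots\subset X_t$, with set of bans $Z$. Fix $1\le r\le t$ and put $A=V_{p+r}\setminus V_p$. Since $m-|A\cup Z|\ge|A\cap Z|$, we can replace the members of $A\cap Z$ by distinct indices outside $A\cup Z$ that are high at $V_p$. Call the resulting set $O$. Each replacement lowers the sum of squared scores at $V_p$ by at most $2\varepsilon g_p^2$.

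The path is greedy within $J=O\cup(X_r\setminus V_p)$, because $J\cap Z=\emptyset$. Also $|V_p\cup J|\le p+2r\le2K$. Put $\Delta=f(V_p)-f(V_{p+r})\le rg_p^2/(1-\eta)$. Lemmas 3 and 1(b) give
$$f(V_p)-f(X_r)\ge\frac{(1-\eta)\Delta-2(L-1)\varepsilon g_p^2}{1+10\eta}\ge\Delta-11\eta\Delta-2(L-1)\varepsilon g_p^2.$$
Here $11\eta\Delta\le12\eta mg_p^2\le\varepsilon g_p^2$. Hence, by (13),
$$f(X_r)\le f(V_{p+r})+\theta g_p^2/10<f(W_{p+r}).$$
By (R) and induction on $r$, every $X_t$ is retained. So is $W_{p+t}$, which differs from all of them. Thus $|\mathcal S^{p+t}|>B$, a contradiction. This proves (9).

Finally, if $\mathbf e=0$, then $T\in\mathcal S^{|T|}$ and $f(T)=0$. Every later list contains a set with zero residual. The output is therefore a block $K$-sparse solution of $\Phi\hat{\mathbf x}=\mathbf y$, and it equals $\mathbf x$ because $\delta_{2K}<1$. □

### 4.3. Counterexamples

Part (a) below starts from the familiar obstruction for greedy pursuit, a wrong column correlated with a flat signal (compare [1, 3]). In part (b) the wrong column explains almost none of the signal. Its role is to steer the search toward different correct columns.

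**Theorem 2.** *Let $d\ge1$. Assume either*

*(a) $K\ge2\sigma+2$ and $1/\sqrt{K-2\sigma}<\delta<1$; or*

*(b) for some integer $n\ge5$,*
$$\binom{n+L+1}{L-1}<B,\qquad K\ge2n+3\sigma+L+1,\qquad \frac1{n+1}<\delta<1.$$

*Then there are a matrix $\Phi$ with orthonormal blocks and $\delta_{K+L}\le\delta$, and a signal $\mathbf x$ with $K$ nonzero blocks, such that Algorithm 1 fails on $\mathbf y=\Phi\mathbf x$ however ties are broken.*

*Proof.* It suffices to construct examples with $d=1$ and unit columns. Indeed, replacing $(\Phi,\mathbf x)$ by $(\Phi\otimes\mathbf I_d,\mathbf x\otimes\mathbf w)$ with $\|\mathbf w\|=1$ preserves all scores, residual norms and RICs.

Let $\gamma>0$ be small and put $\xi=\gamma^2/(2K)$. All limits are taken as $\gamma\to0$ with the other parameters fixed. There are finitely many index sets, so strict inequalities between limits hold simultaneously for small $\gamma$.

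The vectors $\mathbf u_*,\mathbf u_0,\mathbf u_1,\dots$ are orthonormal. Each example has $K$ correct columns and a wrong column $\phi_*$. We add at least $L-1$ unit *padding* columns, orthogonal to the others and with RIC of order $K+L$ at most $\delta$. Their scores are always zero. The padding may be a wide matrix, so $\Phi$ can be made underdetermined.

*The branching component.* Both examples contain $\sigma$ pairs $Q_1,\dots,Q_\sigma$ of correct columns. Write $Q$ for their union. The two columns of a pair have inner product $\gamma$ and are orthogonal to all other columns. Both coefficients in $Q_r$ equal $(1-r\xi)/(1+\gamma)$.

Each member of an untouched pair $Q_r$ has score $1-r\xi>1-\gamma^2/2$. Selecting it lowers $f$ by $(1-r\xi)^2$ and leaves its partner with score below $1-\gamma$.

Let $S\in\mathcal C^k$ be wrong and disjoint from $Q$, with $k+\sigma\le K$. Suppose that all scores outside $Q$ are at most $1-\gamma^2/2$ at $S$. Let $\mathcal F_r$ consist of the $2^r$ sets obtained by adding to $S$ one member of each of $Q_1,\dots,Q_r$. At a set in $\mathcal F_r$ with $r<\sigma$, the two largest scores belong to $Q_{r+1}$. We claim that the algorithm fails if

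**(F)** for $0\le r\le\sigma$, each set in $\mathcal F_r$ has smaller $f$ than each correct set in $\mathcal C^{k+r}$.

Indeed, suppose that a correct set is retained at level $k+\sigma$. Then it has a correct retained ancestor at every earlier level. By (R) and induction, all of $\mathcal F_\sigma$ is retained as well, giving at least $2^\sigma+1>B$ sets. This is impossible. So all sets in $\mathcal S^{k+\sigma}$, and all their descendants, are wrong. A wrong set of size $K$ cannot contain $T$.

*Example (a).* Put $a=K-2\sigma$. Besides $Q$, the correct columns are $\mathbf u_1,\dots,\mathbf u_a$, each with coefficient $1-\gamma$. Let
$$\phi_*=\frac{\delta}{\sqrt a}\sum_{i=1}^a\mathbf u_i+\sqrt{1-\delta^2}\,\mathbf u_*.$$
For small $\gamma$ we have $\delta_{K+L}\le\delta$. The initial score of $*$ is $\delta\sqrt a(1-\gamma)>1$, and all other scores are below $1$. So $S=\{*\}$ is a candidate.

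At $S$, the columns $\mathbf u_i$ have score $(1-\gamma)(1-\delta^2)\le1-\gamma^2/2$. The decrease $f(\emptyset)-f$ tends to $\delta^2a+r$ on $\mathcal F_r$, and to $1+r$ on correct sets of size $1+r$. Since $\delta^2a>1$, (F) holds.

*Example (b).* Put $a=K-1-n-2\sigma\ge n+\sigma+L$ and $\rho=\delta/(n-1)$. Besides $Q$, the correct columns are:

- $\mathbf u_0$, with coefficient $x_0=2/\gamma$;
- $\mathbf u_i$ for $i\in A=\{1,\dots,a\}$, with coefficients $x_i=1+(a+1-i)\xi$;
- a group $Y$ of $n$ unit columns, orthogonal to all the others, with pairwise inner products $-\rho$ and coefficients $1/(1-\delta)$.

Let $\bar{\mathbf u}$ be the unit vector along $\sum_{i\in A}x_i\mathbf u_i$, and set
$$\phi_*=\gamma\mathbf u_0+\gamma\bar{\mathbf u}+\sqrt{1-2\gamma^2}\,\mathbf u_*.$$
The Gram matrix of $Y$ has eigenvalues $1-\delta$ and $1+\rho$. The Gram matrix of $\{0,*\}\cup A$ is at distance $\sqrt2\gamma$ from the identity. Hence $\delta_{K+L}\le\delta$ for small $\gamma$.

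The initial scores in $Y$ equal $1$. Selecting $p$ members of $Y$ lowers $f$ by
$$\Gamma(p)=\frac p{1-(p-1)\rho}$$
and leaves the other members with score $1+\rho\Gamma(p)$. Note that $\Gamma(p)/p$ is strictly increasing for $p\ge1$, that $\Gamma(1)=1$, and that $\Gamma(n)=n/(1-\delta)>n+1$.

If $0\notin S$, then $f(S)\ge(1-\delta)x_0^2\to\infty$. If $0\in S$, project out $\mathbf u_0$. The remaining data converge and $\phi_*\to\mathbf u_*$, so
$$f(\{0\})-f(S)\ \longrightarrow\ |S\cap(A\cup Q)|+\Gamma(|S\cap Y|). \tag{14}$$

*There are few correct candidates.* At a subset of $\{0\}\cup A$, the unselected indices among $0,1,\dots,a$ have strictly decreasing scores. These exceed the scores in $Y\cup Q$. By induction, every correct candidate at a level $k\le n+\sigma+2$ is therefore a subset of $\{0,1,\dots,k+L-2\}$. Here we use $k+L-2\le a$. In particular, at each level $k\le n+2$ the number of correct candidates is at most
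$$\binom{k+L-1}{L-1}\le\binom{n+L+1}{L-1}<B. \tag{15}$$

*A wrong path survives.* Call a set $\{0,*\}\cup Y'$ with $Y'\subset Y$ *steered*. Steered sets of equal size have equal $f$. At a steered set, the score of $i\in A$ is
$$x_i\,\frac{1-2\gamma^2}{1-\gamma^2}\le\Big(1+\frac{\gamma^2}2\Big)(1-\gamma^2)<1-\frac{\gamma^2}2. \tag{16}$$
The unselected members of $Y$ therefore have the largest scores. So a retained steered set with $Y'\ne Y$ has a steered child.

We have $L^3\le\binom{L+6}{7}$. Equality holds at $L=2$, and the inequality persists because $(L+7)/L\ge(1+1/L)^3$. Since $n\ge5$, it follows that $L^3<B$. Thus nothing is pruned in the first three iterations.

Initially, the scores of $0$ and $*$ are at least $2$ and all others are below $2$. At $\{*\}$, the score of $0$ tends to infinity while all others stay bounded. Hence steered sets are retained at levels $2$ and $3$.

Now consider level $p+2$, where $2\le p\le n$. A wrong set containing $0$ has at most $p$ members in $A\cup Y\cup Q$. If $p'<p$ of them lie in $Y$, the limit (14) is at most $p-p'+\Gamma(p')<\Gamma(p)$. If $p$ of them lie in $Y$, the set is either steered or contains a padding index in place of $*$. In the latter case its $f$ is strictly larger, since $*$ has positive score at $\{0\}\cup Y'$.

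So steered sets are strictly better than all other wrong sets of their size. By (15) and induction, a steered set is retained at each of these levels. In particular, $S=\{0,*\}\cup Y$ lies in $\mathcal S^{n+2}$.

*The wrong path takes over.* By (16), the branching component applies to $S$. The limit (14) equals $\Gamma(n)+r$ on $\mathcal F_r$. A correct candidate at level $n+2+r$ is a subset of $\{0\}\cup A$. Either its $f$ tends to infinity or its limit (14) is $n+1+r$. Since $\Gamma(n)>n+1$, (F) holds. □

**Remark 1.** BOMP succeeds on Example (b). It first selects $0$. After that, the score of $*$ is $O(\gamma)$, while every unselected correct index has score at least $1-O(\gamma)$. The failure is caused by keeping additional paths.

### 4.4. The threshold

**Theorem 3.** *Let $d\ge1$, $L\ge2$, $K\ge5L+20$ and $1\le B\le2^{K/10}$. Put $b=B^{1/(L-1)}$ and $\Lambda=\min\{K,\max\{\sqrt K,b\}\}$. Then*
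$$\frac1{2500L^2\Lambda}\le\delta^*(K,L,B,d)\le\frac5\Lambda.$$
*Moreover, if $L$ is fixed, $K\to\infty$ and $B=o(K^{(L-1)/2})$, then $\sqrt K\,\delta^*\to1$.*

*Proof.* Put $m=\lfloor Lb\rfloor$. Then $m\ge L$ and $m\ge(L-1)b$, so $\binom m{L-1}\ge(m/(L-1))^{L-1}\ge B$.

For the lower bound, apply Theorem 1 with $\delta=1/(2500L^2\Lambda)$, $\nu=0$ and $\omega=1/100$. Condition (6) holds because $\Lambda\ge\sqrt K$. If $\Lambda=K$, then (i) holds. Otherwise $\Lambda\ge b$, so $\delta\le1/(2500Lm)$ and (ii) holds. The zero signal is trivially reconstructed.

For the upper bound, note that $\sigma\le K/10+1$ and $K\ge30$. Theorem 2(a) gives $\delta^*\le1.2/\sqrt K$, which suffices if $\Lambda\le4\sqrt K$. Otherwise $\Lambda=\min\{K,b\}>20$. Take $n=\lfloor\Lambda/4\rfloor\ge5$. Then
$$\binom{n+L+1}{L-1}\le(n+3)^{L-1}<B,\qquad 2n+3\sigma+L+1\le0.8K+L+4\le K.$$
Theorem 2(b) gives $\delta^*\le1/(n+1)\le4/\Lambda$.

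For the last assertion, we have $m=o(\sqrt K)$ and $\sigma=O(\log K)$. Fix $c\in(0,1)$, and take $\delta=c/\sqrt K$ and $\omega=(1+c)/2$. For large $K$, both (6) and (ii) hold. Hence $c/\sqrt K\le\delta^*\le1/\sqrt{K-2\sigma}$, and $c$ was arbitrary. □

**Remark 2.** Theorem 1(i), with $\omega=1/200$, gives $\delta^*\ge1/(201K)$ for all $K,L,B,d$. In the range of Theorem 3 with $B\ge K^{L-1}$, the threshold therefore lies between $1/(201K)$ and $5/K$, with constants independent of $L$.

**Remark 3.** The drop below the BOMP threshold can be prevented by reserving one place in the list for the BOMP path, in the spirit of [7]. The condition $\delta_{K+1}<1/\sqrt{K+1}$ of [1] then suffices. Example (a) still applies, because the reserved path is wrong there and (R) holds whenever $Y$ is not the reserved set. For $K\ge2\sigma+2$, the modified threshold thus lies between $1/\sqrt{K+1}$ and $1/\sqrt{K-2\sigma}$. It is still asymptotic to that of BOMP whenever $B=2^{o(K)}$.

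## 5. Numerical examples

The effect appears at moderate sizes. The following values are computed from Theorem 2(b) and hold for every block size. They are not simulation results.

| $L$ | $B$ | $K$ | $n$ | Unpruned guarantee (2) | BOMP guarantee | Upper bound on $\delta^*$ |
|---|---|---|---|---|---|---|
| 2 | 50 | 113 | 46 | 0.132 | 0.094 | $1/47\approx0.021$ |
| 3 | 1000 | 116 | 41 | 0.159 | 0.092 | $1/42\approx0.024$ |

The second row uses the branching factor chosen in the experiments of [4].

## 6. Conclusion

The guarantee of BMMP does not survive pruning by residual to a list of subexponential size. For fixed $L$, large $K$ and $B\le2^{K/10}$, the threshold has order $1/\min\{K,\max\{\sqrt K,B^{1/(L-1)}\}\}$. It is asymptotic to the threshold of BOMP for short lists and falls to order $1/K$ for long ones.

These are worst-case results for Algorithm 1. They do not address random instances or other search rules. The sharp constants for longer lists remain open, as does the precise exponential list size at which (2) becomes sufficient again.
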